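\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\x}{\mathbf{x}}

\title{A Short Proof of Dimension-free Information Concentration\\ via Log-Concavity of Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Hsieh and Cevher states that an $\eta$-exp-concave potential has variance at most $1/\eta$ under its Gibbs measure, and deviates from its mean by $t$ with probability at most $6\exp(-\max(\sqrt\eta,\eta)t)$, in every dimension. We give a one-page proof. Its only geometric input is that marginals of log-concave functions are log-concave, which we also prove. The potential is never differentiated, so the strictly convex, degenerate and nonsmooth versions of the theorem follow together, with $2e$ in place of $6$. The argument also closes a gap in the original proof for $\eta>1$.
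\end{abstract}

\noindent\textbf{Keywords:} Information Concentration, Exp-Concavity, Log-Concave Measures, Pr\'ekopa's Theorem

\section{Introduction}

We revisit the problem of \textbf{information concentration}: for a sample $X$ from a density $f$, how far can $-\log f(X)$ be from the differential entropy of $f$?

For \textbf{log-concave} densities on $\RR^d$, the fluctuations are at most of order $\sqrt d$ \citep{BM,FMW}. \citet{HC} showed that the dimension disappears from the bound when the potential is exp-concave. Their proof starts from the variance Brascamp--Lieb inequality and a matrix estimate, and reaches the Laplace transform through a recursion and an infinite product. Degenerate Hessians need a regularization. A nonsmooth term needs a new Brascamp--Lieb inequality, which they obtain by linearizing a transportation inequality. We show that all of these steps can be dropped.

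\begin{quote}
\textbf{Main result (informal statement):} \emph{If $f\propto e^{-V-U}$, with $V$ \textbf{$\eta$-exp-concave} and $U$ convex, then $V$ obeys the variance and deviation bounds of Hsieh and Cevher, without any smoothness assumption.}
\end{quote}

The proof looks at the concave function $g=e^{-\eta V}$. Both $(g(\x)/p)^{p/\eta}$ and $\mathbf 1\{g(\x)>y\}$ are log-concave \emph{jointly} in $\x$ and the scalar parameter. Integrating out $\x$ leaves two log-concave functions of one variable. The first gives the variance and the rate $\sqrt\eta$, and the second gives the rate $\eta$.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:results} reviews earlier work, states the theorem, and explains the gap at $\eta>1$. Section~\ref{sec:example} gives an example from learning theory, and Section~\ref{sec:proof} contains the proof.

\section{Preliminaries}\label{sec:prelim}

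\subsection{Notations}
We write $a_+=\max(a,0)$, and $|I|$ for the length of an interval $I$. Inside $\PP$, $\EE$ and $\Var$, we abbreviate $V(X)$ to $V$.

\subsection{Log-Concave Functions and Distributions}
A function $F:\RR^n\to[0,\infty]$ is \emph{log-concave} if
\[
F((1-\theta)a+\theta b)\ge F(a)^{1-\theta}F(b)^{\theta}
\qquad(a,b\in\RR^n,\ 0<\theta<1),
\]
with the convention $0\cdot\infty=0$. A log-concave function on a convex set is extended by zero outside that set. We use the following classical fact, whose elementary proof is recalled in Appendix~A.

\begin{theorem}[\citealp{Prekopa}]\label{thm:prekopa}
If $F:\RR\times\RR^d\to[0,\infty)$ is log-concave, then so is $s\mapsto\int F(s,\x)\,d\x$.
\end{theorem}

Throughout, $\Omega\subseteq\RR^d$ is convex, $V,U:\Omega\to\RR$ are convex, and $X$ has the log-concave density
\begin{equation}\label{eq:density}
f=\frac1Z\,e^{-V-U}\,\mathbf 1_\Omega,\qquad 0<Z=\int_\Omega e^{-V-U}<\infty .
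\end{equation}
Potentials that take the value $+\infty$ are covered by shrinking $\Omega$. When $U=0$, the variable $V(X)-\EE V$ is the information content $-\log f(X)$ minus the differential entropy.

\section{Dimension-Free Concentration for Exp-Concave Potentials}\label{sec:results}

\subsection{Previous Art}
For $U=0$ and any convex $V$, one has $\Var(V)\le d$. \citet{FMW} gave a short proof of this bound of Nguyen and Wang, together with deviation inequalities, by applying Theorem~\ref{thm:prekopa} to the perspective function $pV(\x/p)$.

The dimension-free statements that we reprove are Theorems 3, 5 and 6 of \citet{HC}. The closest related result is due to \citet[Corollary 5.4 and Theorem 5.1 of the arXiv version]{FLM}. For $U=0$ and $\eta$-exp-concave $V$, they deduce from a moment inequality of \citet{Borell} that
\[
\Var(V)\le\sum_{i=1}^d(1+i\eta)^{-2},
\]
along with the optimal bound on $\EE e^{\lambda(V-\EE V)}$ for $\lambda<1$. In that setting, these are sharper than our variance and Laplace transform bounds. The range $\lambda<1$, however, does not give an upper tail with rate $\eta>1$. Our proof uses none of these results.

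\subsection{Our Results}

\begin{definition}
For $\eta>0$, a function $V:\Omega\to\RR$ is \emph{$\eta$-exp-concave} if $e^{-\eta V}$ is concave on $\Omega$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $V$ be $\eta$-exp-concave, let $U$ be convex, and let $X$ have the density \eqref{eq:density}. Then
\begin{enumerate}
\item $\Var(V)\le\dfrac1\eta$.
\item For every $t\ge0$ and each choice of sign,
\begin{equation}\label{eq:tail}
\PP\big(\pm(V-\EE V)\ge t\big)\le\exp\big(1-\max(\sqrt\eta,\eta)\,t\big).
\end{equation}
In particular, since $2e<6$,
\[
\PP\big(|V-\EE V|\ge t\big)\le 6\exp\big(-\max(\sqrt\eta,\eta)\,t\big).
\]
\end{enumerate}
\end{theorem}

The choice $U=0$ gives Theorems 3 and 5 of \citet{HC}, without the assumptions $V\in\mathcal C^2$ or $\nabla^2V\succ0$. The choice $(V,U)=(V_1,V_2)$ gives their Theorem 6.

\subsection{A Counterexample to the Rescaling Step}\label{sec:counter}
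\citet[Section 5.2]{HC} obtain the rate $\eta$ by applying the case $\eta=1$ to the $1$-exp-concave function $\eta V$. This controls $V$ under the density proportional to $e^{-\eta V}$, whereas the theorem concerns $e^{-V}$. For $\eta\le1$ the step is not needed, because $\sqrt\eta\ge\eta$. For $\eta>1$ it leaves a gap, and the underlying estimate $\EE e^{\eta(V-\EE V)}\le3$ can fail under the original density.

Indeed, take $\Omega=(0,1)$, $U=0$ and $V(x)=-\eta^{-1}\log x$. Then $V(X)$ is exponential with rate $\eta+1$, so
\[
\EE e^{\eta(V-\EE V)}=(\eta+1)\,e^{-\eta/(\eta+1)}\longrightarrow\infty\qquad(\eta\to\infty).
\]
The deviation bound they state is nevertheless true. We prove the rate $\eta$ without the Laplace transform.

\subsection{Immediate Consequences}
The proof also gives Gaussian decay for $t\le 2/\eta$, for one sample or for an average.

\begin{corollary}\label{cor:iid}
In the setting of Theorem~\ref{thm:main}, let $X_1,\dots,X_N$ be independent copies of $X$. Then, for $t\ge0$,
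\[
\PP\left(\left|\frac1N\sum_{i=1}^NV(X_i)-\EE V\right|\ge t\right)
\le2\exp\left(-N\min\left(\frac{\eta t^2}{4},\frac t2\right)\right).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:mgf} below and Markov's inequality, the probability is at most $2e^{N(\lambda^2/\eta-\lambda t)}$ for $0\le\lambda<1$. Let $\lambda$ tend to $\min(\eta t/2,1)$.
\end{proof}

\section{A Motivating Example}\label{sec:example}
Following \citet[Section 4.2]{HC}, let $X$ be drawn from a posterior proportional to $e^{-nL_n}\pi_0$, where the empirical loss $L_n$ is $\eta$-exp-concave and the prior $\pi_0$ is log-concave. The function $V=nL_n$ is $(\eta/n)$-exp-concave. With $U=-\log\pi_0$, Theorem~\ref{thm:main} and Corollary~\ref{cor:iid} give
\[
\Var(L_n)\le\frac1{n\eta},\qquad
\PP\big(|L_n-\EE L_n|\ge t\big)\le2e^{-n\min(\eta t^2/4,\;t/2)}.
\]
The loss and the prior may both be nonsmooth, and the parameter may be constrained to a convex set.

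\section{Proof of the Main Result}\label{sec:proof}

\subsection{Proof Ideas}
Let $g=e^{-\eta V}$, a positive concave function on $\Omega$. We apply Theorem~\ref{thm:prekopa} once to its powers and once to its level sets.

The first application adapts the argument of \citet{Bobkov} that $p\mapsto\EE(\xi/p)^p$ is log-concave for a positive log-concave random variable $\xi$. \citet[Sections 3--5]{BM} used that fact to bound the fluctuations of $\log\xi$. We run the argument directly in $\RR^d$, with $g$ in place of the coordinate. Reading off concentration from a normalized Laplace transform is the method of \citet{FMW} and \citet{FLM}.

The second application shows that $g(X)$ has a log-concave survival function. This observation is standard; see \citet{PV} for its use in deviation inequalities. We then compare two independent copies of $g(X)$, as is done in reliability theory \citep{Deshpande}, and pass to the mean by the symmetrization of \citet[Lemma 1]{Panchenko}.

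Our contribution is to notice that these devices, applied to $g$, give the whole theorem. Each is carried out in full below.

\subsection{Proof of Theorem~\ref{thm:main}: the Variance, and the Tails for $\eta<1$}
For $p>0$ and $\x\in\Omega$,
\[
-\eta pV(\x)-p\log p\;=\;p\log\frac{g(\x)}{p}\;=\;\min_{c>0}\big\{c\,g(\x)-p-p\log c\big\},
\]
the minimum being attained at $c=p/g(\x)$. As a minimum of concave functions, this is jointly concave in $(p,\x)$. Divide by $\eta$, subtract $U(\x)$, and exponentiate. Theorem~\ref{thm:prekopa} then shows that
\[
G(p)=p^{-p/\eta}\int_\Omega e^{-pV-U}=Z\,p^{-p/\eta}\,\EE e^{(1-p)V}
\]
is log-concave on $(0,\infty)$. It is positive. It is also finite, since $G(p)^{1-\theta}G(q)^\theta\le G(1)=Z$ whenever $(1-\theta)p+\theta q=1$. Hence the Laplace transform $\EE e^{\lambda V}$ is finite, and therefore smooth, for $\lambda<1$. In particular, $V(X)$ has moments of all orders.

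For $\lambda<1$, put
\[
H(\lambda)=\log\EE e^{\lambda(V-\EE V)}-\frac{\lambda+(1-\lambda)\log(1-\lambda)}{\eta}.
\]
This differs from $\log G(1-\lambda)$ by an affine function, so it is concave. Thus
\[
\Var(V)-\frac1\eta=H''(0)\le0,
\]
which is the first assertion. Moreover $H(0)=H'(0)=0$, so $H\le0$. Using $\log(1-\lambda)\le-\lambda$, we get
\begin{equation}\label{eq:mgf}
\EE e^{\lambda(V-\EE V)}\le e^{\lambda^2/\eta}\qquad(\lambda<1).
\end{equation}
If $\eta<1$, we may take $\lambda=\pm\sqrt\eta$, and Markov's inequality gives \eqref{eq:tail}.

\subsection{Proof of Theorem~\ref{thm:main}: the Tails for $\eta\ge1$}
Let $X'$ be an independent copy of $X$, and put $Y=g(X)$ and $Y'=g(X')$. The set $\{(y,\x)\in\RR\times\Omega:g(\x)>y\}$ is convex, so by Theorem~\ref{thm:prekopa} the function
\[
S(y)=\PP(Y>y)=\int_\Omega\mathbf 1\{g(\x)>y\}\,f(\x)\,d\x
\]
is log-concave. Since $S(0)=1$, it follows that $S(ry)\le S(y)^r$ for $y>0$ and $r\ge1$. If $Y$ is realized as its quantile function evaluated at a uniform variable $W\in(0,1)$, then $S(Y)\le1-W$, even when $Y$ has atoms. Therefore
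\begin{equation}\label{eq:ratio}
\PP(Y'>rY)=\EE\,S(rY)\le\EE\big[S(Y)^r\big]\le\int_0^1(1-w)^r\,dw=\frac1{r+1}.
\end{equation}

Let $D=\log(Y'/Y)=\eta\,(V(X)-V(X'))$. This variable is symmetric, and $\EE[D\mid X]=\eta\,(V(X)-\EE V)$. By \eqref{eq:ratio}, $\PP(D>v)\le e^{-v}$ for $v\ge0$. For $u\ge0$, the inequalities of Markov and Jensen now give
\begin{align*}
\PP\big(\pm\eta(V-\EE V)\ge u+1\big)
&\le\EE\big(\pm\eta(V-\EE V)-u\big)_+\\
&\le\EE(\pm D-u)_+=\int_u^\infty\PP(D>v)\,dv\le e^{-u}.
\end{align*}
If $\eta t\ge1$, the choice $u=\eta t-1$ gives \eqref{eq:tail}. If $\eta t<1$, the right side of \eqref{eq:tail} exceeds $1$. This completes the proof.\qed

\section{Conclusion}
The theorem of Hsieh and Cevher follows from two properties of $e^{-\eta V}$: its normalized moments are log-concave in the exponent, and its survival function is log-concave in the level. Both come from integrating a jointly log-concave function. This is why degenerate Hessians, convex constraints and nonsmooth terms need no separate treatment.

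\section*{Appendix A. Marginals of Log-Concave Functions}
We recall the classical level-set proof of Theorem~\ref{thm:prekopa} \citep[cf.][]{BL}.

\begin{proof}
The functions $\min(F,N)\,\mathbf 1\{\x\in[-N,N]^d\}$ are log-concave and increase to $F$. By monotone convergence, we may assume that $F$ is bounded and vanishes for $\x$ outside a cube. Integrating out one coordinate at a time, we need only treat $F(s,x)$ with $s\in\RR^k$ and $x\in\RR$.

Fix $s_0,s_1$ and $0<\theta<1$. Write $F_i=F(s_i,\cdot)$ for $i=0,1$, and $F_\theta=F((1-\theta)s_0+\theta s_1,\cdot)$. We may assume that $m_i=\sup F_i>0$ for $i=0,1$, and we put $m=m_0^{1-\theta}m_1^\theta$. For $0<r<1$, the sets $I_i(r)=\{F_i>rm_i\}$ are nonempty bounded intervals. By log-concavity,
\[
\{F_\theta>rm\}\supseteq(1-\theta)I_0(r)+\theta I_1(r),
\]
and the right side is an interval of length $(1-\theta)|I_0(r)|+\theta|I_1(r)|$. Integrating over $r\in(0,1)$ and using the arithmetic--geometric mean inequality, we obtain
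\[
\frac1m\int F_\theta\;\ge\;\frac{1-\theta}{m_0}\int F_0+\frac{\theta}{m_1}\int F_1
\;\ge\;\frac1m\left(\int F_0\right)^{1-\theta}\left(\int F_1\right)^{\theta}.\qedhere
\]
\end{proof}

\end{document}
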